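\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bB}{\mathbb B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\bT}{\bar T}
\newcommand{\1}{\mathbf 1}
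\newcommand{\bff}{\mathbf f}
\newcommand{\eps}{\varepsilon}
\newcommand{\nH}[1]{\|#1\|_{\cH}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\Large\bf Mean-field anticipated BSDEs driven by fractional Brownian motion beyond Markovian solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study mean-field anticipated backward stochastic differential equations (BSDEs, for short) driven by fractional Brownian motion with any Hurst parameter $H\in(0,1)$. The terminal data are functions of a Gaussian process $\eta$, and the generator has two parts. One is linear, with deterministic coefficients, in the conditional expectations of future values of $Y$ and $Z$ given the whole past. The other is a Lipschitz functional of the future of the solution, for instance of its law, whose values are functions of $\eta$ at one time.
First, when the terminal function has a square integrable derivative, we prove existence and uniqueness in an explicit class of path-dependent processes. The delays need only be measurable.
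Then we determine when a general Lipschitz equation has a Markovian solution, and we prove a comparison theorem for generators that are monotone in $Y$ and free of $Z$.
Finally, for $H>1/2$, we show that there may be no adapted solution if a conditional expectation has a random coefficient or enters nonlinearly. Hence the existence theorem of Douissi, Wen and Shi needs an additional hypothesis.
\end{abstract}

\textbf{Keywords}: Mean-field backward stochastic differential equation; Anticipated backward stochastic differential equation; Fractional Brownian motion; Prediction.

\textbf{2020 Mathematics Subject Classification}: 60H10, 60H07, 60G22, 60G25.

\section{Introduction}

Fractional Brownian motion (fBm, for short) with Hurst parameter $H\in(0,1)$ is the centered Gaussian process $B$ with $B_0=0$ and
$$\E|B_t-B_s|^2=|t-s|^{2H},\qquad s,t\ge0.$$
It is a Brownian motion if $H=1/2$. Otherwise it is not a Markov process, and the best prediction of its future uses its whole past.

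Nonlinear BSDEs go back to Pardoux and Peng \cite{PP}. Their mean-field version is due to Buckdahn, Djehiche, Li and Peng \cite{BDLP}. Peng and Yang \cite{PY} introduced anticipated BSDEs, whose generator involves conditional expectations of future values of the solution. For Brownian noise, dependence on the whole future path is treated in \cite{CN,FT}, and a recent study of Markovian equations is \cite{MA}. For fBm with $H>1/2$, Hu and Peng \cite{HP} and Maticiuc and Nie \cite{MN} solved nonlinear BSDEs whose data are functions of
\begin{equation}\label{eta}
\eta_t=\eta_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dB_s ,
\end{equation}
with deterministic $\eta_0,b,\sigma$. Their solutions are \emph{Markovian}: $Y_t$ and $Z_t$ are functions of $\eta_t$. Bender \cite{Be} obtained such solutions for a large class of Gaussian noises, including fBm with any $H$, and Fan and Wu \cite{FW} added dependence on the law. These works have no anticipation. Outside the Markovian class, Bender and Viitasaari \cite{BV} showed that even a linear equation has no solution for some square integrable terminal values.

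Anticipated equations driven by fBm with $H>1/2$ were considered by Wen and Shi \cite{WS}, and later in \cite{ZMI} among others. Douissi, Wen and Shi \cite{DWS} studied the mean-field equation
\begin{equation}\label{bsde}
\left\{\begin{aligned}
&Y_t=g(\eta_T)+\int_t^Tf_s(Y,Z)\,ds-\int_t^TZ_s\,dB_s,&&t\in[0,T],\\
&Y_t=g(\eta_t),\qquad Z_t=h(\eta_t),&&t\in[T,T+K],
\end{aligned}\right.
\end{equation}
with the divergence integral and the generator
\begin{equation}\label{dws}
\bff_s(Y,Z)=\E'\big[f(s,\eta_s,Y_s',Z_s',Y_s,Z_s,Y'_{s+\delta(s)},Z'_{s+\zeta(s)},Y_{s+\delta(s)},Z_{s+\zeta(s)})\big].
\end{equation}
Here primes denote an independent copy, and $f$ acts on the future values as random variables and has adapted output. Their Theorem 3.3 asserts that there is a unique Markovian solution. It assumes that $H>1/2$, that the data are smooth, that $f$ is Lipschitz, and that the delays are continuous and satisfy the integral condition of \cite{PY}. This condition implies
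\begin{equation}\label{ii}
\int_0^T\big[m(s+\delta(s))+m(s+\zeta(s))\big]ds\le C\int_0^{T+K}m(s)\,ds\qquad\text{for all Borel }m\ge0 .
\end{equation}

The proofs in \cite{WS,DWS} freeze the generator and treat it as a function of $(s,\eta_s)$. This step fails for the basic anticipated term $\E[Y_{s+\delta(s)}\mid\cF_s]$, which depends on the whole past. We know of no earlier existence proof that covers this term for $H\ne1/2$. We solve \eqref{bsde} with the generator
\begin{equation}\label{gen}
f_s(Y,Z)=\E\Big[F_s(Y,Z)+\int_{[s,T+K]}Y_r\,\mu_s(dr)+\int_{[s,T+K]}Z_r\,\nu_s(dr)\,\Big|\,\cF_s\Big].
\end{equation}
Here $\mu_s,\nu_s$ are deterministic signed measures. The term $F_s$ is a Lipschitz functional of the future of $(Y,Z)$, whose values are functions of $\eta_{\rho(s)}$ for some $\rho(s)\ge s$. We assume that $\sigma$ is continuous and positive, and constant if $H\le1/2$. The terminal values are bounded in $L^2$, and $g'(\eta_T)\in L^2$. Our results are the following.

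\begin{itemize}
\item For every $H\in(0,1)$, BSDE \eqref{bsde} with generator \eqref{gen} has a unique solution in an explicit class of path-dependent processes (Theorem \ref{main}). Condition \eqref{ii} is not needed. Uniqueness extends to all adapted solutions with natural bounds and weak continuity if, for example, $\nu=0$ or the delays in $\mu,\nu$ are bounded away from zero.
\item For a Lipschitz generator such as \eqref{dws}, we give a necessary and sufficient condition for a Markovian solution (Corollary \ref{markov}). This covers every case in which the existence and uniqueness assertion of \cite[Theorem 3.3]{DWS} is true. It also extends the assertion to all $H$, to generators measurable in $(s,x)$, and to Borel delays without \eqref{ii}.
\item A comparison theorem holds when $\nu=0$, $\mu\ge0$ and $F$ is monotone in $Y$ and free of $Z$ (Theorem \ref{comp}).
\item For $H>1/2$, there may be no adapted solution if the conditional expectation has a coefficient depending on $\eta_s$, or enters nonlinearly together with $\eta_s$ (Theorem \ref{nonex}). So \cite[Theorem 3.2]{WS} and \cite[Theorem 3.3]{DWS} do not hold as stated, in any class of adapted square integrable processes.
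\end{itemize}

Each Picard step applies a conditional expectation and then a quasi-conditional expectation \cite{HO}. The latter is unbounded on $L^2$ when $H\neq1/2$ \cite{BV}. On a Wiener integrand, the two operations act by prediction and by truncation. Our main observation is that no sequence of predictions and truncations can increase the variance of $\eta_\rho$ (Lemma \ref{kernels}). The reason is a maximum principle, which takes different forms for $H>1/2$ and $H<1/2$. It yields a scale of spaces on which both operations are contractions.

Several tools are borrowed. The prediction formula is from \cite{GN,NP,PT}, and the maximum principles are of the kind classical in Riesz potential theory \cite{La}. The $S$-transform approach follows \cite{Be,BV}. Norms defined by convex hulls of ridge functions are familiar from approximation theory \cite{Ba}.

Section 2 collects known facts. Section 3 proves well-posedness, Section 4 the comparison theorem, and Section 5 contains the counterexamples.

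\section{Preliminaries}

Fix $T>0$ and $K\ge0$, and put
$$\bT=T+K,\qquad \kappa=H-\tfrac12,\qquad \alpha=\max(\kappa,0).$$
Let $(\cF_t)$ be the completed filtration of $B$, with $\cF=\cF_{\bT}$. We write $\E_t=\E[\,\cdot\mid\cF_t]$, and $\|\cdot\|$ for the norm of the separable space $L^2(\Omega)$. A process is a Borel map from a time interval into $L^2(\Omega)$, and time integrals are Bochner integrals. Functions on $[0,\bT]$ are extended by zero. The constants $c,C>0$ may change from line to line.

\subsection{Fractional Brownian motion}

For the facts below see \cite[Chapter 5]{Nu} and \cite{PT,BJ}. Let $\cH$ be the completion of the step functions on $[0,\bT]$ for the norm
\begin{equation}\label{fourier}
\nH\psi^2=\E|B(\psi)|^2=c_H\int_\R|\hat\psi(\lambda)|^2|\lambda|^{1-2H}d\lambda ,
\end{equation}
where $B(\psi)$ is the Wiener integral. Its scalar product is $\ip\cdot\cdot$. Let $\cH_t$ be the closure of the step functions on $[0,t]$, and let $\Pi_t$ be the orthogonal projection onto $\cH_t$. Thus $\E_tB(\psi)=B(\Pi_t\psi)$.

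The truncations $P_t\psi=\psi\1_{(0,t)}$ extend to operators on $\cH$ with $\sup_t\|P_t\|<\infty$. Indeed, the Hilbert transform is bounded for the weight $|\lambda|^{1-2H}$; see also \cite[Section 5]{BV}.

If $H>1/2$, then $L^2(0,\bT)$ is continuously embedded in $\cH$, and on it
\begin{equation}\label{big}
\ip\psi\chi=H(2H-1)\iint\psi(x)\chi(y)|x-y|^{2H-2}dx\,dy .
\end{equation}
Moreover, for a Brownian motion $W$ that generates $(\cF_t)$,
\begin{equation}\label{volterra}
B(\psi)=\int_0^{\bT}K^*\psi(u)\,dW_u,\qquad K^*\psi(u)=c_H'\,u^{-\alpha}\int_u^{\bT}\psi(z)z^\alpha(z-u)^{\alpha-1}dz .
\end{equation}
If $H<1/2$, then $\cH$ is continuously embedded in $L^2(0,\bT)$, and
\begin{equation}\label{small}
\ip\psi\chi=\frac{H(1-2H)}2\iint_{\R^2}\frac{(\psi(x)-\psi(y))(\chi(x)-\chi(y))}{|x-y|^{2-2H}}\,dx\,dy .
\end{equation}
In this case $\cH_t$ consists of all $L^2$ functions that vanish outside $(0,t)$ and make this form finite. It is therefore stable under positive parts and under products of bounded elements. If $H=1/2$, then $\cH=L^2(0,\bT)$.

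\begin{proposition}[\cite{GN,NP}; see {\cite[Theorem 7.1]{PT}}]\label{pred}
Let $0<t<\bT$ and let $\psi$ be a step function. Then $\Pi_t\psi$ vanishes outside $(0,t)$, and for $0<r<t$,
\begin{equation}\label{predf}
\Pi_t\psi(r)=\psi(r)+\int_t^{\bT}p_t(r,z)\psi(z)\,dz,\qquad
p_t(r,z)=\frac{\sin\pi\kappa}{\pi}\Big(\frac{z(z-t)}{r(t-r)}\Big)^{\kappa}\frac1{z-r}.
\end{equation}
\end{proposition}

If $H\le1/2$, formula \eqref{predf} extends to all $\psi\in\cH$, because $p_t(r,\cdot)\in L^2(t,\bT)$. If $H>1/2$, then
\begin{equation}\label{pbound}
0\le p_t(r,z)\le\big(r(t-r)\big)^{-\alpha}z^\alpha(z-t)^{\alpha-1}.
\end{equation}
Since $2\alpha<1$, approximation by step functions extends \eqref{predf} to every $\psi\in L^2(0,\bT)$ with $\int_t^{\bT}(z-t)^{\alpha-1}|\psi(z)|dz<\infty$, and then $\Pi_t\psi\in L^2(0,\bT)$. We always use the pointwise version given by \eqref{predf}.

\subsection{The stochastic integral}

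A function $\dot k$ of bounded variation on $[0,\bT]$ has Fourier transform $O((1+|\lambda|)^{-1})$. By \eqref{fourier}, there is a unique $k\in\cH$ such that
$$\ip\psi k=\int_0^{\bT}\psi(r)\dot k(r)\,dr,\qquad\psi\in\cH\cap L^2(0,\bT).$$
Let $\cD$ be the space of these $k$. It contains $C_c^\infty(0,\bT)$, so it is dense in $\cH$. We denote by $k^t$, $\iota$ and $j_{t,\eps}$ the elements of $\cD$ given by $\dot k\1_{(0,t)}$, $1$ and $\1_{(t,t+\eps)}$. Then $k^t=P_t^*k$. The maps $t\mapsto k^t$ and $t\mapsto j_{t,\eps}$ are continuous in $\cH$, by dominated convergence on the Fourier side.

The $S$-transform of $X\in L^2(\Omega)$ is
$$SX(k)=\E\big[X\exp\big(B(k)-\tfrac12\nH k^2\big)\big].$$
It is continuous in $k\in\cH$. The exponentials with $k$ in a dense subset of $\cH$ are total in $L^2(\Omega)$ \cite[Corollary 3.40]{Ja}. So the values of $SX$ on $\cD$ determine $X$. They also detect Borel measurability, and weak convergence of bounded sequences. If $X$ is $\cF_t$-measurable, then
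\begin{equation}\label{adapt}
SX(k)=SX(\Pi_tk)=SX(k^t),\qquad k\in\cD .
\end{equation}

\begin{definition}\label{integral}
Let $\int_t^u\|Z_r\|dr<\infty$ and $X\in L^2(\Omega)$. We write $X=\int_t^uZ_r\,dB_r$ if
$$SX(k)=\int_t^uSZ_r(k)\,\dot k(r)\,dr\qquad\text{for all }k\in\cD.$$
\end{definition}

This is the duality relation of the divergence operator, tested on exponentials. Suppose that $\int_t^u\|Z_r\|^2dr<\infty$, as holds for the solutions we construct. Then the relation extends by continuity to all $k\in\cH$ with $\dot k\in L^2$. It thus defines the usual divergence integral if $H\ge1/2$, and the extended one if $H<1/2$; see \cite[Example 2.4]{BV}.

We shall use the following fact, valid for any Borel function $c$ on an interval:
\begin{equation}\label{nondeg}
SZ_r(k)\big(\dot k(r)-c_r\big)=0\ \text{ a.e., for every }k\in\cD\quad\Longrightarrow\quad Z_r=0\ \text{ a.e.}
\end{equation}
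Indeed, $\dot k+\lambda\ne c$ a.e.\ for all but countably many $\lambda\in\R$. Hence there is a countable dense set of $k\in\cD$ with $\dot k\ne c$ a.e.

\subsection{Functions of one Wiener integral}

For a real power series $\Phi(x)=\sum a_nx^n$ and $v\ge0$, let $\|\Phi\|_v^2=\sum n!\,a_n^2v^n$. If $\|\Phi\|_v<\infty$ and $\nH\psi^2\le v$, put $\Phi[\psi]=\sum a_nI_n(\psi^{\otimes n})$, where $I_n$ is the multiple Wiener integral. Then (see \cite{Ja})
\begin{equation}\label{ridge}
\|\Phi[\psi]\|\le\|\Phi\|_v,\qquad S(\Phi[\psi])(k)=\Phi(\ip\psi k),\qquad \E_t\Phi[\psi]=\Phi[\Pi_t\psi],
\end{equation}
with equality in the first relation if $\nH\psi^2=v$. Since $nu^{n-1}(v-u)\le v^n$,
\begin{equation}\label{smooth}
\|\Phi'\|_u\le(v-u)^{-1/2}\|\Phi\|_v,\qquad 0\le u<v .
\end{equation}
Let $e\in\cH\setminus\{0\}$. Every square integrable variable $\varphi(B(e))$ has the form $\Phi[e]$. If $\varphi$ is locally absolutely continuous and $\varphi'(B(e))\in L^2(\Omega)$, then $\varphi'(B(e))=\Phi'[e]$. For $\nH\psi\le\nH e$, Mehler's formula reads
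\begin{equation}\label{mehler}
\Phi[\psi]=\int_\R\varphi\Big(B(\psi)+x\sqrt{\nH e^2-\nH\psi^2}\Big)\frac{e^{-x^2/2}}{\sqrt{2\pi}}\,dx .
\end{equation}

\section{Well-posedness}

Let $\eta$ be given by \eqref{eta} with $b$ integrable. We assume throughout that $\sigma$ is continuous and strictly positive on $[0,\bT]$, and that it is constant if $H\le1/2$. A negative $\sigma$ reduces to this case on replacing $B$ by $-B$. Put $e_t=\sigma\1_{(0,t)}$, and let $\cG_t$ be the $\sigma$-field generated by $\eta_t$, or equivalently by $B(e_t)$.

\subsection{Predictions and truncations}

For $0<s\le\rho\le\bT$, let $\cC^\rho_s$ be the set of all functions
$$U_n\cdots U_1e_\rho,\qquad n\ge0,\quad\rho=t_0>t_1>\dots>t_n=s,\quad U_i\in\{P_{t_i},\Pi_{t_i}\}.$$
By construction, $P_t$ and $\Pi_t$ map $\cC_s^\rho$ into $\cC_t^\rho$ for $0<t\le s$. Define the nondecreasing function
$$v_\rho(s)=\nH{\Pi_se_\rho}^2\ \text{ if }H>\tfrac12,\qquad v_\rho(s)=\nH{e_s}^2=\sigma^2s^{2H}\ \text{ if }H\le\tfrac12 .$$
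The point of the next lemma is that its bounds do not depend on $n$ or $\rho$.

\begin{lemma}\label{kernels}
There is a constant $C_0$ such that, with
$$\gamma(t,s)=C_0\,s^{|\kappa|}\,t^{-\alpha}(s-t)^{-\frac12-\alpha},$$
the following hold for $0<t<s\le\rho\le\bT$ and $\psi\in\cC_s^\rho$.
\begin{enumerate}[\rm(a)]
\item $\psi\in\cH_s\cap L^2(0,s)$, and $\max(\nH\psi^2,\nH{e_s}^2)\le v_\rho(s)\le\nH{e_\rho}^2$.
\item $v_\rho(t)<v_\rho(s)$, and $0\le\psi(t)\le\gamma(t,s)\sqrt{v_\rho(s)-v_\rho(t)}$.
\item For fixed $s$, the family $\bigcup_\rho\cC_s^\rho$ is uniformly bounded and equicontinuous on compact subsets of $(0,s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The case $H>1/2$.} By \eqref{predf} and \eqref{pbound},
\begin{equation}\label{upper}
e_s(t)\le\Pi_se_\rho(t)\le C\Big(\frac{\rho(\rho-t)}{t(s-t)}\Big)^\alpha,\qquad0<t<s .
\end{equation}
We claim that $0\le\psi\le\Pi_se_\rho$ for $\psi\in\cC_s^\rho$. This is clear for $n=0$. Suppose it holds for $\psi$, and let $t<s$. By \eqref{upper}, formula \eqref{predf} applies to $\psi$ and to $\Pi_se_\rho$. Since $p_t\ge0$,
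$$0\le P_t\psi\le\Pi_t\psi\le\Pi_t\Pi_se_\rho=\Pi_te_\rho .$$
The claim follows by induction. By \eqref{big} the norm is monotone on nonnegative functions, which gives (a).

Restricting the integral in \eqref{volterra} to $z\in[(u+\rho)/2,\rho]$, we get $K^*e_\rho(u)\ge c\,(\rho(\rho-u)/u)^\alpha$ for $u<\rho$. For $t\le u\le(t+s)/2$ we have $\rho-u\ge(\rho-t)/2$. Therefore
$$v_\rho(s)-v_\rho(t)=\int_t^s|K^*e_\rho(u)|^2du\ge c\,(s-t)\Big(\frac{\rho(\rho-t)}{s}\Big)^{2\alpha}.$$
Together with \eqref{upper}, this gives (b).

\smallskip
\emph{The case $H\le1/2$.} By \eqref{small}, and trivially if $H=1/2$,
\begin{equation}\label{disjoint}
\ip{\chi_1}{\chi_2}\le0\qquad\text{if }\chi_1,\chi_2\in\cH,\quad\chi_1,\chi_2\ge0,\quad\chi_1\chi_2=0 .
\end{equation}
We claim that every $\psi\in\cC_s^\rho$ satisfies
\begin{equation}\label{super}
\psi\in\cH_s,\qquad0\le\psi\le\sigma,\qquad\ip\psi\chi\ge0\ \text{ for all nonnegative }\chi\in\cH_s .
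\end{equation}
For $\psi=e_\rho$ this holds because the integrand in \eqref{small} is then nonnegative. Suppose it holds for $\psi$, let $t<s$, and let $\chi\in\cH_t$ be nonnegative. The product $P_t\psi$ lies in $\cH_t$ and takes values in $[0,\sigma]$. By \eqref{disjoint},
$$\ip{P_t\psi}\chi=\ip\psi\chi-\ip{\psi\1_{(t,s)}}\chi\ge0 .$$
Next let $w=\Pi_t\psi$. Then $\ip w\chi=\ip\psi\chi\ge0$, and $w\le\sigma$ because $p_t\le0$. Taking $\chi=w^-$ and using \eqref{disjoint},
$$0\le\ip w{w^-}=\ip{w^+}{w^-}-\nH{w^-}^2\le-\nH{w^-}^2 .$$
So $w\ge0$, and \eqref{super} follows by induction.

The choice $\chi=e_s-\psi$ in \eqref{super} gives $\nH\psi^2\le\ip\psi{e_s}\le\nH\psi\nH{e_s}$, which proves (a). Part (b) follows from $\psi\le\sigma$ and $s^{2H}-t^{2H}\ge2Hs^{2H-1}(s-t)$.

\smallskip
\emph{Proof of} (c). Uniform boundedness follows from (a) and (b). On $(0,s)$, the function $\psi-\sigma$ is a finite sum of terms $\int_u^{\bT}p_u(\cdot,z)\chi(z)dz$ with $u\ge s$ and $\chi\ge0$. These terms vanish if $\kappa=0$. Otherwise they all have the sign of $\kappa$, and
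$$\big|\partial_r\log|p_u(r,z)|\big|\le\frac1r+\frac2{s-r},\qquad0<r<s .$$
Hence, for $r,r'$ in a compact set $J\subset(0,s)$,
$$|(\psi-\sigma)(r)-(\psi-\sigma)(r')|\le C_J|r-r'|\,|(\psi-\sigma)(r)| .$$
Since $\sigma$ is continuous, (c) follows.
\end{proof}

\subsection{The linear equation}

For $0<t\le\bT$, an \emph{atom at time $t$} is a random variable
$$\Phi[\psi],\qquad\text{where }\rho\in[t,\bT],\quad\psi\in\cC_t^\rho,\quad\|\Phi\|_{v_\rho(t)}\le1 .$$
Let $\bB_t$ be the closed convex hull of these atoms in $L^2(\Omega)$, and let $\bB_0=[-1,1]$. Define
$$|X|_t=\inf\{\lambda>0:X\in\lambda\bB_t\},\qquad\cR_t=\{X\in L^2(\Omega):|X|_t<\infty\}.$$
The set $\bB_t$ is symmetric and lies in the unit ball of $L^2(\cF_t)$. So $|\cdot|_t$ is a norm on $\cR_t$, it is lower semicontinuous on $L^2(\Omega)$, and
\begin{equation}\label{norms}
\|X\|\le|X|_t,\qquad\text{with equality if }X\in L^2(\cG_t).
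\end{equation}
An average of elements of a closed convex set stays in that set. Hence, if $|X_r|_t\le m(r)$ with $m$ integrable for a signed measure $\lambda$, then $|\int X_r\lambda(dr)|_t\le\int m\,d|\lambda|$. We use this without further comment.

\begin{proposition}\label{ops}
Let $0<s\le\bT$ and $X\in\cR_s$. There are random variables $Q_tX$, $0\le t\le s$, and $G_tX$, $0<t<s$, such that for all $k\in\cD$,
\begin{equation}\label{QG}
S(Q_tX)(k)=SX(k^t),\qquad S(G_tX)(k)=\lim_{\eps\downarrow0}\frac{SX(k^t+j_{t,\eps})-SX(k^t)}\eps .
\end{equation}
They are linear in $X$ and weakly continuous in $t$, and
\begin{gather}
|\E_tX|_t\le|X|_s,\qquad|Q_tX|_t\le|X|_s,\qquad|G_tX|_t\le\gamma(t,s)|X|_s,\label{opb}\\
X=Q_tX+\int_t^sG_rX\,dB_r .\label{rep}
\end{gather}
If $X$ is $\cG_s$-measurable, then $Q_tX$ and $G_tX$ are $\cG_t$-measurable.
\end{proposition}

The operator $Q_t$ is the quasi-conditional expectation, as defined in \cite{BV}.

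\begin{proof}
First let $X=\Phi[\psi]$ be an atom with $\psi\in\cC_s^\rho$. Put $x_t=\ip\psi{k^t}=\int_0^t\psi\dot k\,dr$. By \eqref{ridge}, the quotient in \eqref{QG} equals
\begin{equation}\label{quot}
\frac1\eps\Big[\Phi\Big(x_t+\int_t^{t+\eps}\psi(r)dr\Big)-\Phi(x_t)\Big],
\end{equation}
which tends to $\psi(t)\Phi'(x_t)$. Therefore
\begin{equation}\label{onatoms}
\E_tX=\Phi[\Pi_t\psi],\qquad Q_tX=\Phi[P_t\psi],\qquad G_tX=\psi(t)\,\Phi'[P_t\psi].
\end{equation}
For $t>0$ the first two variables are atoms at time $t$. For $t=0$ they equal $\Phi(0)\in[-1,1]$. By \eqref{smooth} and Lemma \ref{kernels}(b),
$$|G_tX|_t\le\psi(t)\|\Phi'\|_{v_\rho(t)}\le\gamma(t,s).$$
The chain rule gives $\Phi(x_s)-\Phi(x_t)=\int_t^s\psi(r)\Phi'(x_r)\dot k(r)dr$, which is \eqref{rep}. Taking $\psi=e_s$ in \eqref{onatoms} proves the last assertion of the proposition.

Now fix $k\in\cD$ and a compact $J\subset(0,s)$. By Lemma \ref{kernels}(a), the numbers $x_t$ are bounded uniformly over all atoms, and the coefficients of $\Phi$ satisfy $|a_n|\le(n!\,\nH{e_s}^{2n})^{-1/2}$. So $\Phi'$ and $\Phi''$ are bounded on bounded sets, uniformly over all atoms. By Lemma \ref{kernels}(c), the quotient \eqref{quot} converges uniformly over all atoms and $t\in J$. The quotient in \eqref{QG} is linear in $X$ and jointly continuous in $(t,X)$. It therefore converges uniformly on $J\times\bB_s$, and its limit is continuous there.

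Let $X\in\bB_s$, and let $X_n\to X$ be convex combinations of atoms. The sequences $Q_tX_n\in\bB_t$ and $G_tX_n\in\gamma(t,s)\bB_t$ are bounded, and their $S$-transforms converge to the right sides of \eqref{QG}. So they converge weakly, and the limits lie in the same closed convex sets. Also $\E_tX_n\to\E_tX$. This proves \eqref{QG}, \eqref{opb} and the weak continuity. Finally,
\begin{equation}\label{gint}
\int_0^s\gamma(r,s)\,dr=Cs^{1-H},
\end{equation}
so \eqref{rep} passes to the limit by dominated convergence.
\end{proof}

\begin{lemma}\label{linear}
Let $\xi\in\cR_T$, and let $f$ be a process with $|f_s|_s\le m(s)$ for some $m\in L^1(0,T)$. Then
\begin{equation}\label{mild}
Y_t=Q_t\xi+\int_t^TQ_tf_s\,ds,\qquad Z_t=G_t\xi+\int_t^TG_tf_s\,ds
\end{equation}
define $Y_t$ for all $t$ and $Z_t$ for almost all $t$. We have $\int_0^T\|Z_t\|dt<\infty$, and
\begin{equation}\label{lin}
Y_t=\xi+\int_t^Tf_s\,ds-\int_t^TZ_s\,dB_s,\qquad t\in[0,T].
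\end{equation}
Any adapted pair with $\int_0^T\|Z_t\|dt<\infty$ that satisfies \eqref{lin} for almost all $t$ agrees with \eqref{mild} for almost all $t$.
\end{lemma}

\begin{proof}
By \eqref{QG}, $Q_tf_s$ and $G_tf_s$ are Borel in $(t,s)$. The integrability follows from \eqref{opb} and \eqref{gint}. Apply \eqref{rep} to $\xi$ and to each $f_s$, integrate in $s$, and use Fubini's theorem in Definition \ref{integral}. This gives \eqref{lin}.

The difference $(\hat Y,\hat Z)$ of two solutions satisfies $S\hat Y_t(k)=-\int_t^TS\hat Z_r(k)\dot k(r)dr$. Replacing $k$ by $k^t$ and using \eqref{adapt}, we get $\hat Y_t=0$. Then $\hat Z=0$ a.e.\ by \eqref{nondeg}.
\end{proof}

\subsection{Existence and uniqueness}

We introduce two classes of processes.
\begin{itemize}
\item $\cA$ is the set of adapted pairs $(Y,Z)$ that equal $(g(\eta_t),h(\eta_t))$ on $[T,\bT]$, such that $Y$ is weakly continuous on $[0,T)$, $Z$ is weakly continuous on $(0,T)$, and
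$$\sup_{0<t<T}\big(\|Y_t\|+t^\alpha\|Z_t\|\big)<\infty .$$
\item $\cA_\cR$ is the set of $(Y,Z)\in\cA$ with $\sup_{0<t<T}\big(|Y_t|_t+t^\alpha|Z_t|_t\big)<\infty$.
\end{itemize}
Weak continuity gives a meaning to $Z_r$ at every single time, which is needed once \eqref{ii} is dropped. A pair is Markovian if $Y_t$ and $Z_t$ are $\cG_t$-measurable. By \eqref{norms}, all Markovian pairs of $\cA$ lie in $\cA_\cR$. Let $(Y^\circ,Z^\circ)\in\cA$ be the pair that vanishes before time $T$. Differences are marked by a hat, as in $\hat Y=Y-\bar Y$.

We make the following assumptions, with constants $L\ge0$ and $0\le q<1-H$.
\begin{itemize}
\item[(A1)] $g$ is locally absolutely continuous, $h$ is Borel, and
$$\Theta_1:=\|g'(\eta_T)\|+\sup_{T\le r\le\bT}\big(\|g(\eta_r)\|+\|h(\eta_r)\|\big)<\infty .$$
\item[(A2)] For each $(Y,Z)\in\cA$, $s\mapsto F_s(Y,Z)$ is a process on $(0,T)$. We have $\Theta_2:=\sup_ss^{q+\alpha}\|F_s(Y^\circ,Z^\circ)\|<\infty$, and
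$$\|F_s(Y,Z)-F_s(\bar Y,\bar Z)\|\le Ls^{-q}\sup_{s\le r<T}\big(\|\hat Y_r\|+\|\hat Z_r\|\big).$$
\item[(A3)] For each $s$ there is $\rho(s)\in[s,\bT]$ such that all the variables $F_s(Y,Z)$ are $\cG_{\rho(s)}$-measurable. The signed measures $\mu_s,\nu_s$ depend measurably on $s$, are carried by $[s,\bT]$, and have total variation at most $Ls^{-q}$.
\end{itemize}

\begin{theorem}\label{main}
Let $H\in(0,1)$, assume {\rm(A1)--(A3)}, and consider BSDE \eqref{bsde} with the generator \eqref{gen}.
\begin{enumerate}[\rm(a)]
\item There is exactly one solution in $\cA_\cR$. For a constant $C$ depending only on $H,T,K,\sigma,L,q$,
\begin{equation}\label{est}
\sup_{0<t<T}\big(|Y_t|_t+t^\alpha|Z_t|_t\big)\le C(\Theta_1+\Theta_2).
\end{equation}
\item If $\rho(s)=s$ and $\mu_s,\nu_s$ are carried by $\{s\}$ for all $s$, this solution is Markovian.
\item It is the only solution in $\cA$ if, for some $\eps>0$, one of the following holds:
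\begin{enumerate}[\rm(c1)]
\item $|\nu_s|([s,s+\eps))=0$ for all $s$;
\item $(|\mu_s|+|\nu_s|)((s,s+\eps))=0$ for all $s$, and $s\mapsto\nu_s(\{s\})$ has bounded variation.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
Increasing $q$ if necessary, we may assume that $\vartheta:=H+q\in[\frac12,1)$. Checking the cases $H>1/2$ and $H\le1/2$ separately, we find
\begin{equation}\label{weight}
s^{-q-\alpha}\big(1+t^\alpha\gamma(t,s)\big)\le C(s-t)^{-\vartheta},\qquad0<t<s\le T .
\end{equation}
For $\beta\ge0$, equip $\cA_\cR$ with the distance
$$d_\beta\big((Y,Z),(\bar Y,\bar Z)\big)=\sup_{0<t<T}e^{\beta t}\big(|\hat Y_t|_t+t^\alpha|\hat Z_t|_t\big).$$
This space is complete. Indeed, a Cauchy sequence converges in $L^2(\Omega)$ locally uniformly in time, which preserves weak continuity, and each $|\cdot|_t$ is lower semicontinuous.

\smallskip
\emph{Step 1: the generator.} For $(Y,Z)\in\cA$, the map $s\mapsto f_s(Y,Z)$ is Borel, because $s\mapsto\ip{\E_sX}{X}_{L^2(\Omega)}$ is monotone for each $X$. By (A3), \eqref{norms} and \eqref{opb}, we have $|\E_sX|_s\le\|X\|$ for $X\in L^2(\cG_{\rho(s)})$. Also $|\E_sX|_s\le|X|_r$ for $r\ge s$. Hence, on $\cA_\cR$,
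\begin{equation}\label{flip}
\begin{aligned}
|f_s(Y^\circ,Z^\circ)|_s&\le C(\Theta_1+\Theta_2)\,s^{-q-\alpha},\\
|f_s(Y,Z)-f_s(\bar Y,\bar Z)|_s&\le2Ls^{-q}\sup_{s\le r<T}\big(|\hat Y_r|_r+|\hat Z_r|_r\big)
\le Cs^{-q-\alpha}e^{-\beta s}d_\beta\big((Y,Z),(\bar Y,\bar Z)\big).
\end{aligned}
\end{equation}

\emph{Step 2: the Picard map.} For $(y,z)\in\cA_\cR$, let $\cI(y,z)=(Y,Z)$ be given on $[0,T)$ by \eqref{mild} with $\xi=g(\eta_T)$ and $f_s=f_s(y,z)$. On $[T,\bT]$ it takes the prescribed values. Write $\xi=\Phi[e_T]$. By \eqref{onatoms}, $G_t\xi=\sigma_t\Phi'[e_t]$, so
$$|Q_t\xi|_t+|G_t\xi|_t\le C\Theta_1 .$$
By \eqref{flip}, $|f_s|_s\le Ms^{-q-\alpha}$ for some $M$. Then \eqref{opb} and \eqref{weight} show that $Z_t$ is defined for every $t\in(0,T)$, and
\begin{equation}\label{Ibound}
|Y_t|_t+t^\alpha|Z_t|_t\le C\Theta_1+CM\int_t^T(s-t)^{-\vartheta}ds\le C(\Theta_1+M).
\end{equation}
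The function $SY_t(k)=S\xi(k^t)+\int_t^TSf_s(k^t)ds$ is continuous in $t$. Let $t_n\to t\in(0,T)$. The functions $s\mapsto\1_{\{s>t_n\}}S(G_{t_n}f_s)(k)$ converge for $s\ne t$, by Proposition \ref{ops}. They are bounded by $C\1_{\{s>t_n\}}(s-t_n)^{-\vartheta}$, so they are uniformly integrable. Hence $SZ_{t_n}(k)\to SZ_t(k)$. Thus $\cI$ maps $\cA_\cR$ into itself. By Lemma \ref{linear} and weak continuity, its fixed points are exactly the solutions in $\cA_\cR$.

\smallskip
\emph{Step 3: contraction.} By \eqref{opb}, \eqref{flip} and \eqref{weight},
$$d_\beta\big(\cI(y,z),\cI(\bar y,\bar z)\big)\le C\int_0^\infty u^{-\vartheta}e^{-\beta u}du\cdot d_\beta\big((y,z),(\bar y,\bar z)\big),$$
with $C$ independent of $\beta$. The integral is a constant times $\beta^{\vartheta-1}$. For large $\beta$, $\cI$ is therefore a contraction with ratio $1/2$, and it has a unique fixed point. The distance from this point to $(Y^\circ,Z^\circ)$ is at most $2d_\beta(\cI(Y^\circ,Z^\circ),(Y^\circ,Z^\circ))$. So \eqref{flip} and \eqref{Ibound} give \eqref{est}, and (a) is proved.

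Under the hypothesis of (b), $\cI$ preserves the nonempty closed set of Markovian pairs, by the last assertion of Proposition \ref{ops}. This proves (b).

\smallskip
\emph{Step 4: uniqueness in $\cA$.} Let $(\bar Y,\bar Z)\in\cA$ be a solution. The frozen term $F_s(\bar Y,\bar Z)$ satisfies (A2) and (A3). By (a), the equation with this frozen term and the same $\mu,\nu$ has a solution $(Y,Z)\in\cA_\cR$. It suffices to show that $(\hat Y,\hat Z)=0$, for then $(\bar Y,\bar Z)\in\cA_\cR$ and (a) applies.

The difference solves the equation with $F=0$ and zero terminal values; call its generator $\hat f$. Suppose that it vanishes on $[\tau,\bT]$, which is true for $\tau=T$. Let $J=[(\tau-\eps)^+,\tau)$.

Assume (c1). Then $\hat f_s=\int\E_s\hat Y_r\,\mu_s(dr)$ for $s\in J$. By \eqref{adapt},
$$S\hat Y_t(k)=S\Big(\int_t^\tau\hat f_s\,ds\Big)(P_t^*k),\qquad t\in J,\ k\in\cD .$$
Let $X^{(n)}$ denote the component of $X$ in the $n$th chaos. Replace $k$ by $\lambda k$ and compare powers of $\lambda$. We see that the kernel of $\hat Y_t^{(n)}$ is $P_t^{\otimes n}$ applied to the kernel of $\int_t^\tau\hat f_s^{(n)}ds$. Since $\E_s$ commutes with the chaos projections,
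$$\|\hat Y_t^{(n)}\|\le\sup_u\|P_u\|^n\int_t^\tau Ls^{-q}\sup_{r\ge s}\|\hat Y_r^{(n)}\|\,ds .$$
Gronwall's inequality gives $\hat Y^{(n)}=0$ on $J$ for each $n$. So $\hat Y=0$ on $J$, and $\hat Z=0$ a.e.\ on $J$ by \eqref{nondeg}.

Assume (c2). Then $\hat f_s=a_s\hat Y_s+c_s\hat Z_s$ on $J$, where $a_s=\mu_s(\{s\})$ and $c_s=\nu_s(\{s\})$. Fix $t\in J$ and $k\in\cD$. Let $k'\in\cD$ be given by the function $\dot k\1_{(0,t)}+c\1_{(t,\tau)}$. The terms in $\hat Z$ cancel in the $S$-transform at $k'$, so
$$S\hat Y_u(k')=\int_u^\tau a_s\,S\hat Y_s(k')\,ds,\qquad t\le u\le\tau .$$
Hence $S\hat Y_t(k)=S\hat Y_t(k')=0$. Thus $\hat Y=0$ on $J$, and again $\hat Z=0$ a.e.\ on $J$ by \eqref{nondeg}.

In both cases weak continuity gives $\hat Z=0$ on all of $J\setminus\{0\}$. Finitely many such steps cover $[0,T]$.
\end{proof}

\begin{remark}
Let $\delta,\zeta\ge0$ be Borel with $s+\delta(s),s+\zeta(s)\le\bT$, and let $\pi_s$ be the law of $(Y_s,Z_s,Y_{s+\delta(s)},Z_{s+\zeta(s)})$. Theorem \ref{main} applies to
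$$f_s=\varphi(s,\eta_s,\pi_s)+a_sY_s+c_sZ_s+\tilde a_s\,\E_sY_{s+\delta(s)}+\tilde c_s\,\E_sZ_{s+\zeta(s)} .$$
Here the coefficients are bounded and Borel. The function $\varphi$ is Borel, of polynomial growth in its second argument, and uniformly Lipschitz in $\pi$ for the $2$-Wasserstein distance. Uniqueness holds in all of $\cA$ if $\delta,\zeta$ are continuous and strictly positive on $[0,T]$ and $c$ has bounded variation. We do not know whether it holds in $\cA$ without a condition such as (c1) or (c2). The factor $s^{-q}$ in the assumptions allows the integrator $d(s^{2H})$ used in \cite{Be,FW}.
\end{remark}

\subsection{Markovian solutions}

We return to generators such as \eqref{dws}. Let $\bff_s(Y,Z)$ be any $\cF_s$-measurable generator satisfying (A2). Theorem \ref{main} applies with $\mu=\nu=0$ and $F_s=\E[\bff_s\mid\cG_s]$. It gives a Markovian pair $(Y^*,Z^*)\in\cA$.

\begin{corollary}\label{markov}
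Let $H\in(0,1)$, assume {\rm(A1)}, and let $\bff$ be as above.
\begin{enumerate}[\rm(a)]
\item BSDE \eqref{bsde} with generator $\bff$ has a Markovian solution in $\cA$ if and only if $\bff_s(Y^*,Z^*)$ is $\cG_s$-measurable for almost every $s$. In that case $(Y^*,Z^*)$ is the only one.
\item Let $\cA^1$ be the class of Markovian pairs with the prescribed terminal values and $\int_0^T(\|Y_t\|+\|Z_t\|)dt<\infty$. Suppose that \eqref{ii} holds, that $\bff$ is also defined on $\cA^1$, and that there
\begin{equation}\label{H2}
\|\bff_s(Y,Z)-\bff_s(\bar Y,\bar Z)\|\le L\big(\|\hat Y_s\|+\|\hat Z_s\|+\|\hat Y_{s+\delta(s)}\|+\|\hat Z_{s+\zeta(s)}\|\big).
\end{equation}
Then {\rm(a)} holds with $\cA^1$ in place of $\cA$, with uniqueness up to null sets of times.
\end{enumerate}
\end{corollary}

\begin{proof}
The condition is sufficient, because it says that $\bff_s(Y^*,Z^*)=F_s(Y^*,Z^*)$ a.e. Conversely, let $(\bar Y,\bar Z)$ be a Markovian solution and put $\bar f_s=\bff_s(\bar Y,\bar Z)$. In both settings $\int_0^T\|\bar f_s\|ds<\infty$. We first show that $\bar f_s$ is $\cG_s$-measurable for almost every $s$.

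Let $\mathcal N_t=\{j\in\cD:j=j^t,\ \ip{e_t}j=0\}$. Replacing $k\in\cD$ by $k+j$ with $j\in\mathcal N_t$ changes neither $\dot k(s)$ nor $\ip{e_s}k$ for $s>t$. By \eqref{ridge}, it does not change $S\bar Y_s(k)$ or $S\bar Z_s(k)$. The equation then gives
\begin{equation}\label{invar}
S\bar f_s(k+j)=S\bar f_s(k)
\end{equation}
for almost every $s>t$. By separability and continuity, for $s$ outside one null set, \eqref{invar} holds for all $k\in\cH$, all rational $t<s$ and all $j\in\mathcal N_t$.

Fix such an $s$, and let $j\in\cD$ be orthogonal to $e_s$. The elements $j^t-\iota^t\ip{e_t}j/\ip{e_t}\iota$ belong to $\mathcal N_t$ and tend to $j^s$ as $t\uparrow s$. So \eqref{invar} holds for $j^s$, and for $j$ by \eqref{adapt}. These $j$ are dense in the orthogonal complement of $e_s$. Hence $S\bar f_s(k)$ depends only on the projection of $k$ onto $\R e_s$, which means that $\bar f_s=\E[\bar f_s\mid\cG_s]$.

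Thus $(\bar Y,\bar Z)$ solves the equation with generator $F$. In case (a) it lies in $\cA_\cR$, so it equals $(Y^*,Z^*)$.

In case (b), let $(\hat Y,\hat Z)$ and $\hat F$ be the differences of the two solutions and of their generators. By Lemma \ref{linear}, \eqref{norms} and \eqref{opb},
$$\|\hat Y_t\|+\|\hat Z_t\|\le\int_t^T\big(1+\gamma(t,s)\big)\|\hat F_s\|\,ds\qquad\text{for a.e. }t .$$
Put $N=\int_0^Te^{\beta t}(\|\hat Y_t\|+\|\hat Z_t\|)dt$ and $p=(\frac12-\alpha)/2$. Since $e^{-x}\le x^{-p}$,
$$\int_0^se^{-\beta(s-t)}\big(1+\gamma(t,s)\big)dt\le C\beta^{-p}\big(s^{1-p}+s^{1-H-p}\big)\le C\beta^{-p}.$$
By Fubini's theorem, \eqref{H2} and \eqref{ii},
$$N\le C\beta^{-p}\int_0^Te^{\beta s}\|\hat F_s\|ds\le C\beta^{-p}N,$$
with $C$ independent of $\beta$. Taking $\beta$ large gives $N=0$. In both cases $\bff_s(Y^*,Z^*)=\bar f_s$ a.e., so the condition is necessary.
\end{proof}

\begin{remark}
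The hypotheses of \cite[Theorem 3.3]{DWS} imply those of Corollary \ref{markov}(b). The solution space used there consists of the Markovian pairs with $\int(\|Y_t\|^2+t^{2H-1}\|Z_t\|^2)dt<\infty$. It contains $(Y^*,Z^*)$ and is contained in $\cA^1$. So the corollary decides exactly when the existence and uniqueness assertion of that theorem holds.

The condition in (a) is automatic when $\bff$ maps Markovian pairs to Markovian processes. An example is
$$\varphi\big(s,\eta_s,Y_s,Z_s,\E[Y_{s+\delta(s)}\mid\eta_s],\E[Z_{s+\zeta(s)}\mid\eta_s],\pi_s\big),$$
with $\varphi$ Borel, of polynomial growth in its second argument, and uniformly Lipschitz in the last five. Such equations are therefore well posed for every $H$ and all Borel delays. This includes the case where $s+\zeta(s)$ is constant on an interval, which \eqref{ii} excludes.
\end{remark}

\section{Comparison theorem}

The quasi-conditional expectation does not preserve positivity in general; see \cite{HP} and the discussion in \cite{BV}. It does preserve a cone in $\cR_t$, and this is enough to compare path-dependent solutions.

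For $i=1,2$, let $(g_i,h_i,F^i)$ satisfy (A1)--(A3) with the same $\rho$ and $\mu$, and with $\nu=0$. Let $\cA_i$ be the corresponding classes and $(Y^i,Z^i)$ the solutions.

\begin{theorem}\label{comp}
Suppose that $\mu_s\ge0$ for all $s$ and that $g_1\le g_2$. Suppose also that $F^1_s(y^1,z^1)\le F^2_s(y^2,z^2)$ a.s.\ whenever $(y^i,z^i)\in\cA_i$ and $y^1_r\le y^2_r$ a.s.\ for all $r\in[s,\bT]$. Then $Y_t^1\le Y^2_t$ a.s.\ for every $t$.
\end{theorem}

\begin{proof}
For $t>0$, let $\bB_t^+\subset\bB_t$ be the closed convex hull of the variables $\Phi[\psi]$ with $\rho\in[t,\bT]$, $\psi\in\cC_t^\rho$, $\Phi[e_\rho]\ge0$ and $\|\Phi[e_\rho]\|\le1$. It contains the nonnegative elements of the unit ball of $L^2(\cG_t)$. By Lemma \ref{kernels}(a) and \eqref{mehler}, all its elements are nonnegative. By \eqref{onatoms} and the limit argument of Proposition \ref{ops}, $\E_t$ and $Q_t$ map $\bB_s^+$ into $\bB_t^+$ for $0<t\le s$.

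Let $(Y^{i,n},Z^{i,n})$ be the Picard iterates of the two equations, started from the pairs that vanish before $T$. We claim that for each $n$ there is $M_n$ such that
$$Y_t^{2,n}-Y_t^{1,n}\in M_n\bB_t^+,\qquad0<t\le\bT .$$
For $n=0$ this follows from $g_1\le g_2$. Suppose it holds for $n$. Then $F^2_s(Y^{2,n},Z^{2,n})-F^1_s(Y^{1,n},Z^{1,n})$ is nonnegative and $\cG_{\rho(s)}$-measurable, with norm at most $Cs^{-q-\alpha}$. Since $\mu_s\ge0$, the difference of the two generators lies in $Cs^{-q-\alpha}\bB_s^+$. Formula \eqref{mild} now gives the claim for $n+1$.

Letting $n\to\infty$ proves the theorem for $t>0$. The case $t=0$ follows by weak continuity.
\end{proof}

\begin{example}
Let $f_s=\E_sY_{s+\delta(s)}+\E[\arctan Y_{s+\zeta(s)}]$, with any Borel delays and any $H\in(0,1)$. Then the solution is a nondecreasing function of $g$. Note that Theorem \ref{comp} allows conditional expectations but, unlike the comparison theorem of \cite{DWS}, no dependence on $Z_s$.
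\end{example}

\section{Counterexamples}

In this section $T=1$, $\eta=B$, $h=0$, and $K=\delta\in(0,1)$ is a constant delay. For $H>1/2$, all the generators below satisfy the hypotheses of \cite[Theorem 3.2]{WS} and \cite[Theorem 3.3]{DWS}. We first show that the Markovian class is too small for Theorem \ref{main}.

\begin{example}
Let $H\ne1/2$, $f_s=\E_sY_{s+\delta}$ and $g(x)=x$. On $(1-\delta,1)$ the generator is known and equals $B(\Pi_s\1_{(0,s+\delta)})$. By Lemma \ref{linear}, applied on this interval, every adapted solution satisfies $Y_t=B(\psi_t)$ there, where
$$\psi_t(r)=2-t+\int_t^1\int_s^{s+\delta}p_s(r,z)\,dz\,ds,\qquad0<r<t .$$
As $r\downarrow0$, the double integral is asymptotic to a nonzero multiple of $r^{-\kappa}$. So $\psi_t$ is not constant, and $Y_t$ is not a function of $B_t$. The equation has a unique solution in $\cA$, but no Markovian solution.
\end{example}

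Next we show that the conditional expectations in \eqref{gen} cannot be given coefficients depending on $\eta_s$, and cannot be inserted into a general Lipschitz function of $(\eta_s,\cdot)$. Let $C_b^\infty$ be the Fr\'echet space of smooth functions on $\R$ that are bounded together with all their derivatives.

\begin{theorem}\label{nonex}
Let $H>1/2$, and put $m=\frac{\sin\pi\alpha}{2\pi(1+\alpha)}$ and $\theta=1+\frac m2$. Suppose that $\delta^{2H-1}<Hm^2/2$. There are $a,g,\varphi\in C_b^\infty$ such that neither of the equations \eqref{bsde} with
\begin{enumerate}[\rm(i)]
\item $f_s=a(B_s)\,\E_sY_{s+\delta}$ and terminal function $g$,
\item $f_s=\varphi(\E_sY_{s+\delta}-\theta B_s)$ and terminal function $x\mapsto x$,
\end{enumerate}
is satisfied for almost all $t\in(1-\delta,1)$ by an adapted pair with $\int_{1-\delta}^1(\|Y_t\|+\|Z_t\|)dt<\infty$.
\end{theorem}

\begin{proof}
For $1-\delta\le t<s\le1$, put
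$$u_s=\1_{(0,s+\delta)}-\theta\1_{(0,s)},\qquad w_{t,s}=P_t\Pi_su_s,\qquad D(t,s)=\nH{w_{t,s}}^2-\nH{u_s}^2 .$$

\emph{Step 1: $D_0:=D(1-\delta,1)>0$.} Let $t=1-\delta$ and $\psi=\Pi_1\1_{(1,1+\delta)}\ge0$. By \eqref{predf}, for $r\in(t,1)$,
$$\psi(r)\ge\frac{\sin\pi\alpha}\pi\,\frac{\delta^{-\alpha}}{2\delta}\int_0^\delta x^\alpha dx=m .$$
We have $u_1=\1_{(1,1+\delta)}-\frac m2\1_{(0,1)}$ and $w_{t,1}=P_t\psi-\frac m2\1_{(0,t)}$. Using the positivity of the kernel in \eqref{big},
$$\nH{u_1}^2=\delta^{2H}-m\ip\psi{\1_{(0,1)}}+\frac{m^2}4,\qquad
\nH{w_{t,1}}^2\ge-m\ip{P_t\psi}{\1_{(0,1)}}+\frac{m^2}4t^{2H}.$$
Moreover $1-t^{2H}\le2H\delta$, and
$$\ip{\psi\1_{(t,1)}}{\1_{(0,1)}}=H\int_t^1\psi(r)\big(r^{2H-1}+(1-r)^{2H-1}\big)dr\ge Hm\delta .$$
Hence $D_0\ge\frac12Hm^2\delta-\delta^{2H}>0$.

By \eqref{predf} and dominated convergence, $w_{t,s}$ is bounded and continuous in $L^2(0,1)$, hence in $\cH$. So there is $\eps\in(0,\delta/2)$ such that, for $t\in J:=[1-\delta,1-\delta+\eps]$ and $s,s'\in[1-\eps,1]$,
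\begin{equation}\label{gap}
D(t,s)+D(t,s')-\nH{w_{t,s}-w_{t,s'}}^2\ge D_0 .
\end{equation}

\emph{Step 2: solvability would give a polynomial bound.} On $(1-\delta,1)$ the generator $f_s$ is determined by the data. For any solution, \eqref{adapt} shows that $\Lambda_t=Y_t-Q_tY_1$ satisfies
\begin{equation}\label{Lam}
S\Lambda_t(k)=\int_t^1Sf_s(k^t)\,ds,\qquad k\in\cD,
\end{equation}
for almost every $t\in J$. This relation determines $\Lambda$ in $L^1(J;L^2(\Omega))$.

Suppose that (i) is solvable for all $a,g\in C_b^\infty$. By \eqref{Lam}, the map $(a,g)\mapsto\Lambda$ is bilinear and has a closed graph in each variable. By the closed graph theorem and the Banach--Steinhaus theorem, it is jointly continuous. Thus, for some $n$,
$$\int_J\|\Lambda_t\|dt\le C\|a\|_{C_b^n}\|g\|_{C_b^n}.$$
Likewise, if (ii) is solvable for all $\varphi\in C_b^\infty$, then $\int_J\|\Lambda_t\|dt\le C\|\varphi\|_{C_b^n}$ for some $n$. Both bounds, and \eqref{Lam}, extend to complex data by linearity.

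\smallskip
\emph{Step 3: the bound fails.} In (i), take $a(x)=e^{-i\lambda\theta x}$ and $g(x)=e^{i\lambda x}$. Then $f_s=\E_se^{i\lambda B(u_s)}$, and
$$Sf_s(k^t)=\exp\big(i\lambda\ip{w_{t,s}}k-\tfrac12\lambda^2\nH{u_s}^2\big).$$
Therefore
$$\Lambda_t=\int_t^1\exp\big(i\lambda B(w_{t,s})+\tfrac12\lambda^2D(t,s)\big)ds .$$
In (ii), take $\varphi(x)=e^{i\lambda x}$. Then $f_s=e^{i\lambda B(\Pi_su_s)}$, and the same formula holds with $D(t,s)$ replaced by $\nH{w_{t,s}}^2-\nH{\Pi_su_s}^2\ge D(t,s)$. In both cases, by \eqref{gap},
$$\|\Lambda_t\|^2\ge\int_t^1\!\!\int_t^1\exp\Big(\frac{\lambda^2}2\big[D(t,s)+D(t,s')-\nH{w_{t,s}-w_{t,s'}}^2\big]\Big)ds\,ds'\ge\eps^2e^{\lambda^2D_0/2}$$
for $t\in J$. The $C_b^n$ norms of the data grow only polynomially in $\lambda$. Letting $\lambda\to\infty$ contradicts Step 2 in both cases.
\end{proof}

\end{document}
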